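\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Effective Resistance as the Efficiency Bound for Panel Quantile
Regression with Level-Dependent Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In panel quantile regression the latent groups may change with the quantile
level, and estimators are judged against an oracle that pools the true group at
the level of interest. This article asks whether that oracle is efficient. In
general it is not, because individuals who are group mates only at other levels
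also carry information, as do their own mates. Represent each individual by a
wire along the quantile axis, ground both ends, and join two wires wherever the
individuals share a regression curve. We show that the exact asymptotic minimax
risk is Pinsker's, with noise level given by a density-weighted effective
resistance of this network. The bound is attained without knowing the groups or
the densities, and without any separation at the level of interest. We determine
exactly when the oracle is efficient. We also give panels in which no group has
more than two members, yet a curve can be estimated as accurately as if all
individuals shared it.
\end{abstract}

\section{Introduction}

Latent groups offer a compromise between homogeneous and fully heterogeneous
panel models. They can be found by $K$-means (Bonhomme and Manresa, 2015), by the
classifier-Lasso (Su et al., 2016) or by concave fusion (Ma and Huang, 2017).
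Quantile versions include Zhang et al.\ (2019) and Yu et al.\ (2022), and Wang et
al.\ (2026) group entire quantile association curves. The usual benchmark in this
literature is the oracle estimator, which pools the members of each true group.

Zhang, Wang, Lian and Li (2021), henceforth ZWLL, introduced a nonparametric
quantile model with individual effects in which the partition itself depends on
the level $\tau$. They proved an oracle property at each fixed level. Their model
raises two issues. First, a group at level $\tau$ may have just split from a
larger one, and the oracle discards the former mates. Do they still carry
information about the curve at $\tau$, and how much? Second, curves that are
continuous in $\tau$ are arbitrarily close near a split. The separation condition
behind the oracle property therefore cannot hold at all levels, and an answer to
the first question should avoid it.

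It is known that combining levels can improve efficiency. Zhao and Xiao (2014)
treat parameters shared across levels. The closest work is Chen et al.\ (2017),
who obtain the efficient score of a linear quantile model specified at several
levels, attain the bound for finitely many levels, and express the bound for a
continuum of levels as a variational problem. Our energy \eqref{eq:energy} is
their information functional, localized in the covariate and summed over
individuals. Data fusion theory gives efficiency bounds when specified features
agree across populations (Li and Luedtke, 2023; arXiv:2612.41554). These bounds
concern root-$n$ parameters under restrictions given in advance. Here the target
is a curve, and the restrictions form an unknown continuum among a growing number
of populations. Recent theory for fixed effects quantile regression (Galvao et
al., 2020; Arellano et al., 2026; Chiang and Wu, 2026) addresses the separate
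problem of incidental parameter bias. The link between least squares variances
and electrical networks is classical (Tjur, 1991; see also Jochmans and Weidner,
2019).

Our contribution has three parts. First, Section~\ref{sec:model} attaches a
resistance to every path of partitions, and Theorem~\ref{thm:1} shows that it is
strictly below the oracle variance except in a fully described case. Second, the
same section constructs an estimator whose noise level is this resistance
(Theorem~\ref{thm:2}). Groups may split, cross or touch on arbitrary unknown sets
of levels. Third, Theorems~\ref{thm:3} and~\ref{thm:4} show that the resistance
determines the minimax risk, including its constant.

The theorems are stated in Section~\ref{sec:theory}. Section~\ref{sec:ex} gives
three examples, in one of which the gain over the oracle is unbounded.
Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proofs}
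contains the proofs.

\section{Model Settings and Methodology}\label{sec:model}

\subsection{Quantile regression models with level-dependent subgroups}

We observe $(y_{it},x_{it})$ for $1\le i\le n$ and $1\le t\le T$. As in Remark~1
of ZWLL,
\[
y_{it}=Q_i(U_{it},x_{it}),\qquad Q_i(u,x)=\mu_{i,u}+m_{i,u}(x),\qquad
\int_0^1m_{i,u}(x)\,dx=0 .
\]
Here $U_{it}$ is uniform on $(0,1)$, $x_{it}$ has density $p_i$ on $[0,1]$, and
$Q_i$ increases in $u$. The individual effect $\mu_{i,u}$ is an unknown function
of the level. Write
\[
f_i(u,x)=1/\partial_uQ_i(u,x),\qquad g_i(u,x)=p_i(x)^{1/2}f_i(u,x),
\]
so that $f_i(u,x)$ is the conditional density at the $u$th conditional quantile.

Individuals $i$ and $j$ are \emph{mates at level $u$}, written $i\sim_uj$, if
$m_{i,u}=m_{j,u}$. The equivalence classes are the groups at level $u$. A
\emph{type} is a set of individuals who are mates at every level. For instance,
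Experiment~4 of ZWLL has four types, which form one, two or three groups according
to the level. Fix $\tau\in(0,1)$. The target is $m=m_{1,\tau}$, and $G$ is the
group of individual~1 at level $\tau$. The norm of $L^2[0,1]$ is $\|\cdot\|$.

Replace the Gram matrices by their expectations in the sandwich variance in
Theorem~1 of ZWLL. The result is the variance of a weighted spline projection of
white noise with intensity $R^{\rm o}(x)/T$, where $R^{\rm o}$ is given below.
Optimal weighting within $G$ lowers $R^{\rm o}$ to $R^{\rm w}$:
\[
R^{\rm o}(x)=\frac{\tau(1-\tau)\sum_{i\in G}p_i(x)}
{\{\sum_{i\in G}p_i(x)f_i(\tau,x)\}^2},\qquad
R^{\rm w}(x)=\frac{\tau(1-\tau)}{\sum_{i\in G}g_i(\tau,x)^2}.
\]

\subsection{The resistance of a path of partitions}

Let $H_0^1$ be the space of absolutely continuous functions on $[0,1]$ that vanish
at both ends and have a square integrable derivative. Fix $x$. For
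$b=(b_1,\dots,b_n)$ with $g_i(\cdot,x)b_i\in H_0^1$, define the energy
\begin{equation}\label{eq:energy}
\cE_x(b)=\sum_{i=1}^n\int_0^1\big[\partial_u\{g_i(u,x)b_i(u)\}\big]^2du .
\end{equation}
Call $b$ \emph{admissible} if $b_i(u)=b_j(u)$ whenever $i\sim_uj$. Thus $b$ is a
direction in which the quantile functions can move without breaking any group. The
\emph{resistance} and its integral are
\[
R(x)=\sup\{b_1(\tau)^2:\ b\text{ admissible},\ \cE_x(b)\le1\},\qquad
\bar R=\int_0^1R(x)\,dx .
\]
When the $g_i$ are positive and continuous, weak compactness in $H_0^1$ shows that
the supremum is attained and that $R$ is upper semicontinuous.

To explain the name, call the panel \emph{balanced} if $g_i(u,\cdot)=g_j(u,\cdot)$
whenever $i\sim_uj$. Substituting $\phi_i=g_ib_i$ then gives
$R(x)=\mathcal R/g_1(\tau,x)^2$, where
\[
\frac1{\mathcal R}=\min\Big\{\sum_i\int_0^1\phi_i'^2:\ \phi_i\in H_0^1,\
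\phi_1(\tau)=1,\ \phi_i(u)=\phi_j(u)\text{ if }i\sim_uj\Big\}.
\]
Take $n$ copies of $[0,1]$ as wires of unit resistance, ground their ends, and
solder wires $i$ and $j$ at every $u$ with $i\sim_uj$. By Dirichlet's principle,
$\mathcal R$ is the effective resistance from the point $\tau$ of wire~1 to the
ground. The oracle value $\tau(1-\tau)/|G|$ is what remains after all wires outside
$G$ are removed. The theorems do not assume balance.

\subsection{Nonparametric estimation by pooling across levels}

Put $N=nT$, $\eps=1/\log T$ and, for an integer smoothness index $d\ge2$,
\[
r_0=T^{-\frac d{2d+1}},\qquad r=N^{-\frac d{2d+1}},\qquad
r_*=N^{-\frac{2d}{4d+1}},\qquad \eta=\frac d{4(2d+1)(4d+1)} .
\]
The three rates are those of individual estimation, pooled estimation and pooled
testing, and $r_*=N^{-4\eta}r$. We use the grid of levels
$\cU=(\tau+T^{-1}\mathbb Z)\cap[2\eps,1-2\eps]$. Split the periods into blocks
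$\cT_0,\cT_1,\cT_2$ of size $\lfloor\eps T\rfloor$ and a main block $\cT_3$ of size
$T_3\sim T$. All bins below are equal subintervals of $[0,1]$.

\medskip\noindent\textit{Step 1. Pilot estimates.}
Using $\cT_0$, obtain $\wh Q_i(u,\cdot)$ by quantile regression on polynomials of
degree less than $d$, separately on each of $\lceil T^{1/(2d+1)}\rceil$ bins. Let
$\wh p_i$ be the histogram with $\lceil T^{1/3}\rceil$ bins, and let
\[
\wh f_i(u,x)=2r_0^{1/3}\big/\{\wh Q_i(u+r_0^{1/3},x)-\wh Q_i(u-r_0^{1/3},x)\}.
\]
If the types are not given, join $i$ and $j$ when their centered pilot curves are
within $T^{-3/8}$ in $L^2$ at every $u\in\cU$, and take connected components.

\medskip\noindent\textit{Step 2. One-step correction.}
For $k=1,2,3$ and $u\in\cU$, define signed measures on $[0,1]$ by
\[
Z^k_{iu}=\wh Q_i(u,x)\,dx+\frac1{|\cT_k|}\sum_{t\in\cT_k}
\frac{u-I\{y_{it}\le\wh Q_i(u,x_{it})\}}{\wh p_i(x_{it})\wh f_i(u,x_{it})}\,
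\delta_{x_{it}},\qquad Y^k_{iu}=Z^k_{iu}-Z^k_{iu}[0,1]\,dx .
\]
The centering removes the individual effect.

\medskip\noindent\textit{Step 3. Groups at each level.}
Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less
than $d$ on $L=\lceil N^{2/(4d+1)}\rceil$ bins. It acts on a measure through the
integrals of an orthonormal basis. Let $\bar Y^k_{su}$ be the average of $Y^k_{iu}$
over type $s$. Link types $s$ and $s'$ at $u\in\cU$ if
\begin{equation}\label{eq:test}
\big\langle\Pi(\bar Y^1_{su}-\bar Y^1_{s'u}),\,
\Pi(\bar Y^2_{su}-\bar Y^2_{s'u})\big\rangle\le T^\eta r_*^2 .
\end{equation}
The estimated groups at $u$ are the unions of types in the connected components.

\medskip\noindent\textit{Step 4. Weights.}
An array $w=(w_{iu})_{i\le n,u\in\cU}$ is \emph{feasible} if
\[
\sum_{i\in B}w_{iu}=I\{u=\tau,\ 1\in B\}
\quad\text{for each $u\in\cU$ and each estimated group $B$ at $u$.}
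\]
Apart from the target group at $\tau$, it uses only contrasts between mates, which
act as control variates. Let $|w|_*^2=\sum_i(\sum_u|w_{iu}|)^2$. On each of
$\lceil T^{2\eta}\rceil$ bins, with midpoint $x_c$, solve the convex problem
\begin{equation}\label{eq:prog}
\min_{w\text{ feasible}}\ \wh V(w)^{1/2}+T^{-\eta}|w|_*,\qquad
\wh V(w)=\sum_i\sum_{u,v\in\cU}
\frac{w_{iu}w_{iv}(u\wedge v-uv)}{\wh p_i(x_c)\wh f_i(u,x_c)\wh f_i(v,x_c)} .
\end{equation}
For $x$ in the bin, let $\wh w(x)$ be the minimizer and $\wh R(x)^{1/2}$ the
minimum. The pooled data are
\[
\wh Y(dx)=\sum_{i,u}\wh w_{iu}(x)\,Y^3_{iu}(dx).
\]

\subsection{Smoothing and tuning parameter selection}

Any linear smoother can be applied to $\wh Y$. For the sharp constant we use the
filter of Pinsker (1980), with a flat top and a polynomial boundary correction in
the manner of Eubank and Speckman (1990). Given a radius $M>0$, define
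$H(\sigma^2)$ and $\Psi(\sigma^2)$ by
\begin{gather}
\frac{2dH\sigma^2}{(d+1)(2d+1)}=\frac{M^2}{(2\pi H)^{2d}},\label{eq:H}\\
\Psi(\sigma^2)=\frac{2dH\sigma^2}{d+1}
=\{(2d+1)M^2\}^{\frac1{2d+1}}\Big\{\frac{d\sigma^2}{\pi(d+1)}\Big\}^{\frac{2d}{2d+1}}.
\notag
\end{gather}
Take $\wh\sigma^2=T_3^{-1}\int\wh R$ and $H=H(\wh\sigma^2)$. Let $\cS$ multiply the
$k$th Fourier coefficient by $\lambda_k$, where $\lambda_k=1$ for $|k|\le\sqrt H$
and $\lambda_k=(1-|k/H|^d)_+$ otherwise. Let $\{v_l\}$ be an orthonormal basis of
the image under $I-\cS$ of the polynomials of degree at most $d$. The estimator
$\wh m$ is
\begin{equation}\label{eq:est}
\cS\wh Y+\sum_lv_l\int(I-\cS)v_l\,d\wh Y ,
\end{equation}
projected onto the $L^2$ ball of radius $T$. It is zero if any step is undefined.

\section{Asymptotic Theory}\label{sec:theory}

Limits are taken as $T\to\infty$, with $d$, $\tau$ and $M$ fixed. The panel may
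change with $T$. Let $A=A_T$ satisfy $A\ge\log T$ and $\log A=o(\log T)$, and let
$\mathcal P(A)$ be the class of panels with the following properties.
\begin{enumerate}
\item[(A1)] All $x_{it}$ and $U_{it}$ are independent, and $n\le T^{1/2}$.
\item[(A2)] The functions $p_i$ and $1/p_i$ and the Lipschitz constant of $p_i$ are
at most $A$.
\item[(A3)] Each $f_i$ is positive and continuous on $(0,1)\times[0,1]$. On
$[\eps,1-\eps]\times[0,1]$, the functions $f_i$, $1/f_i$ and the partial
derivatives of $f_i$ up to order two are bounded by $A$.
\item[(A4)] For $u\in[\eps,1-\eps]$, the curve $m_{i,u}$ and its first $d$
derivatives are bounded by $A$.
\item[(A5)] The individuals are divided into types of size at least $n/A$. Either
this division is known, or the curves of any two types are at $L^2$ distance at
least $T^{-1/3}/A$ at some level in $[3\eps,1-3\eps]$.
\end{enumerate}
The estimator does not use $A$. Its slow growth accommodates Gaussian and Student
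errors and a diverging number of groups. The condition on $n$ is implied by the
condition $Hn^2\log^3n/T\to0$ of ZWLL, where $H$ is their spline dimension.
Assumption (A5) asks two types to differ somewhere and imposes no gap at $\tau$. If
$n\le A$, each individual can be declared a type, and (A5) is no restriction.

We first compare the resistance with the oracle variance.

\begin{theorem}\label{thm:1}
Under (A2) and (A3), $R(x)\le R^{\rm w}(x)\le R^{\rm o}(x)$. The second inequality
is an equality if and only if $f_i(\tau,x)$ is the same for all $i\in G$. The first
is an equality if and only if
\begin{itemize}
\item[(i)] no member of $G$ has a mate outside $G$ at any level, and
\item[(ii)] $f_i(u,x)/f_i(\tau,x)=f_j(u,x)/f_j(\tau,x)$ whenever $i,j\in G$ and
$i\sim_uj$.
\end{itemize}
\end{theorem}

One outside mate at one level, however far from $\tau$, thus gives a strict
improvement. By (ii), there is an improvement even when all individuals are always
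mates, unless their conditional distributions at $x$ lie in one location-scale
family.

The next theorem shows that $\wh Y$ is the target curve plus a noise of intensity
at most $R(x)/T$, to first order. Let $\cF$ be the $\sigma$-field generated by the
blocks $\cT_0,\cT_1,\cT_2$.

\begin{theorem}\label{thm:2}
Uniformly over $\mathcal P(A)$, the following hold on an event in $\cF$ of
probability $1-O(T^{-4})$.
\begin{itemize}
\item[(i)] $\wh R(x)\le\{1+o(1)\}R(x)$ uniformly in $x$.
\item[(ii)] $\wh Y=(m+\beta)\,dx+W$, where $\E(\|\beta\|^2\mid\cF)\le T^{-\eta}r^2$
and, for every $v\in L^2$,
\[
\E\Big(\int v\,dW\,\Big|\,\cF\Big)=0,\qquad
\E\Big\{\Big(\int v\,dW\Big)^2\,\Big|\,\cF\Big\}\le\frac1{T_3}\int v^2\wh R .
\]
\end{itemize}
\end{theorem}

In particular, a spline projection of $\wh Y$ keeps its usual approximation error,
while $R$ replaces $R^{\rm o}$ in its integrated variance. For the estimator
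\eqref{eq:est} we obtain the following bound.

\begin{theorem}\label{thm:3}
Let $m^0$ be any fixed function with $d$ bounded derivatives, which need not be
known. Uniformly over panels in $\mathcal P(A)$ with $\|(m-m^0)^{(d)}\|\le M$,
\[
\E\|\wh m-m\|^2\le\{1+o(1)\}\,\Psi(\bar R/T).
\]
\end{theorem}

The choice $m^0=0$ gives the usual Sobolev ball. To show that the bound is sharp
around every panel, take a sequence $P^0\in\mathcal P(A)$ with fixed target curve
$m^0$, densities $f_i^0$ and integrated resistance $\bar R^0$. Let
$\mathcal N(P^0)$ consist of the panels in $\mathcal P(A^{C_0})$ that have the same
designs and types as $P^0$ and satisfy:
\begin{itemize}
\item[(a)] mates at level $u$ under $P^0$ remain mates at level $u$, for every $u$;
\item[(b)] $f_i/f_i^0-1$ and its derivative in $u$ are bounded by $\eps$;
\item[(c)] $\|(m-m^0)^{(d)}\|\le M$.
\end{itemize}

\begin{theorem}[Exact minimax risk]\label{thm:4}
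For a sufficiently large constant $C_0=C_0(d)$,
\[
\inf_{\wt m}\sup_{P\in\mathcal N(P^0)}\E_P\|\wt m-m\|^2
=\{1+o(1)\}\,\Psi(\bar R^0/T).
\]
The infimum is over all estimators, including those that know $P^0$ and its groups
at every level. It is attained asymptotically by $\wh m$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{thm:2} does not require Step~3 to recover the groups.
That step keeps true mates together, and any curves it merges wrongly are much
closer than $r$. This is possible because testing a curve is easier than estimating
it (Ingster and Suslina, 2003). The nonparametric form of the model is therefore
what makes the gain uniform near a split.
\end{remark}

\begin{remark}
Smoothness in $u$ is not the source of the gain. When (i) and (ii) of
Theorem~\ref{thm:1} hold for all $x$, Theorem~\ref{thm:4} shows that the noise
level $R^{\rm w}$ cannot be improved.
\end{remark}

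\section{Illustrative Examples}\label{sec:ex}

All designs in this section are uniform, $m^0$ is a smooth centered curve, and
$\Phi$ is the standard normal distribution function.

\medskip\noindent\textit{Example 1: a group that splits.}
Let $0<a<\tau$ and
\[
Q_i(u,x)=\mu_i+\Phi^{-1}(u)+m^0(x)+c_i(u-a)_+^4\cos2\pi x,
\]
where $c_i\in[0,1/4]$ takes finitely many values. There is one group up to level
$a$, and the panel is balanced. Let $\omega=|G|/n$, and measure resistance in units
of $1/n$. The branch to the right of $\tau$ has resistance $(1-\tau)/\omega$. The
branch to the left consists of $(\tau-a)/\omega$, followed by $a$ and
$(1-a)/(1-\omega)$ in parallel. Combining the two branches gives
\begin{equation}\label{eq:ratio}
\frac{R(x)}{R^{\rm o}(x)}=1-(1-\omega)\frac{a(1-\tau)}{\tau(1-a)} .
\end{equation}
For three equal groups that split at the median, the ratio is $5/9$ at $\tau=0.6$
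and tends to $1/3$ as $\tau\downarrow1/2$. The oracle variance triples at the
split, while the efficient variance is continuous there.

\medskip\noindent\textit{Example 2: a common median.}
Let $Q_i(u,x)=\mu_i+m^0(x)+\sigma_i(x)\Phi^{-1}(u)$, with finitely many smooth
positive scale functions, no two of which differ by a constant. This is a version
of Experiment~4 of ZWLL with the same partition on both sides of the median. In
terms of $\Phi'(\Phi^{-1}(u))b_i(u)$, the energy is that of wires with conductivity
$\sigma_i(x)^{-2}$. Hence \eqref{eq:ratio} holds for $\tau>a=1/2$, with
$\omega=\sum_{i\in G}\sigma_i(x)^{-2}/\sum_i\sigma_i(x)^{-2}$. A meeting at the
single level $a$ is worth as much as agreement on all of $(0,a]$.

\medskip\noindent\textit{Example 3: full pooling from pairs.}
Let $n=2^k\to\infty$ with $\log n=o(\log T)$, let $h=n^{-2}$, and let
$i_1,\dots,i_k$ be the binary digits of $i-1$. Put
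\[
Q_i(u,x)=\mu_i+u+m^0(x)+\frac1{8k}\sum_{l=1}^ki_l\{(u-\tau)^2-l^2h^2\}^2\cos2\pi lx .
\]
Then $1/2\le\partial_uQ_i\le3/2$, and (A1)--(A5) hold with $A=n\log T$ and
singleton types. Two individuals are mates only if they differ in a single digit $l$
and $|u-\tau|=lh$. These zeros are double, so the panel is balanced. No group has
more than two members, $G=\{1\}$, and $R^{\rm o}=\tau(1-\tau)$. The curves at level
$\tau$ are $T^{-o(1)}$ apart, so pooling them directly would cause a dominant bias.
Nevertheless,
\begin{equation}\label{eq:cube}
\frac{\tau(1-\tau)}n\le R(x)\le\frac{\tau(1-\tau)}n+\frac2{n^2}.
\end{equation}
The lower bound follows by taking all $\phi_i$ equal. For the upper bound, let
$B_l$ be the $2^l$ individuals with $i_{l+1}=\dots=i_k=0$, and let
$l(u)=\min(k,\lfloor|u-\tau|/h\rfloor)$. Let $\psi(u)$ be the average of
$\phi_i(u)$ over $B_{l(u)}$. The constraints make $\psi$ continuous, so
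$\psi\in H_0^1$, and $2^{l(u)}\psi'^2\le\sum_i\phi_i'^2$. By the Cauchy--Schwarz
inequality,
\[
\phi_1(\tau)^2=\Big[\int\psi'(u)(I\{u<\tau\}-\tau)\,du\Big]^2
\le\Big\{\frac{\tau(1-\tau)}n+h\sum_{l<k}2^{-l}\Big\}\sum_i\int\phi_i'^2 ,
\]
which proves \eqref{eq:cube}. The minimax risk is therefore that of a fully
homogeneous panel, including the constant. It has order $(nT)^{-2d/(2d+1)}$,
against $T^{-2d/(2d+1)}$ for the oracle.

\section{Conclusions and Discussions}\label{sec:disc}

When groups vary with the quantile level, the attainable precision at one level
depends on the whole path of partitions. In a balanced panel the effective number
of pooled individuals is $\tau(1-\tau)/\mathcal R$, which lies between $|G|$ and
$n$.

Three limitations remain. First, we assume independence over time, where ZWLL allow
mixing, and (A3) asks for smoother densities than theirs. It excludes the density
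jumps that some individuals have in their Experiment~4. Second, the estimator uses
$d$, and the final filter uses $M$. Third, the tuning exponents were chosen for the
proofs, and we have not studied finite-sample performance.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels
with fixed effects. arXiv:2610.38665.

Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids.
\emph{Math. Methods Statist.} 4.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel
data. \emph{Econometrica} 83.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their
local Bahadur representation. \emph{Ann. Statist.} 19.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient
estimation of quantile regression. arXiv:1705.09599. See also \emph{Statist.
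Sinica}, doi:10.5705/ss.202024.0378.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel
quantile regression. arXiv:2610.36443.

Chiquet, J., Gutierrez, P. and Rigaill, G. (2017). Fast tree inference with
weighted fusion penalties. \emph{J. Comput. Graph. Statist.} 26.

\emph{Efficient borrowing from external data under exchangeability of conditional
functionals.} Preprint, arXiv:2612.41554.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for
heteroscedastic nonparametric regression. \emph{Statist. Sinica} 6.

Eubank, R. L. and Speckman, P. (1990). Curve fitting by polynomial-trigonometric
regression. \emph{Biometrika} 77.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic
normality of quantile regression with fixed effects. \emph{J. Econometrics} 218.

Gill, R. D. and Levit, B. (1995). Applications of the van Trees inequality: a
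Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit
Testing under Gaussian Models}. Springer.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data.
\emph{Econometrica} 87.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion.
\emph{Biometrika} 110.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup
analysis. \emph{J. Amer. Statist. Assoc.} 112.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian
noise. \emph{Probl. Inf. Transm.} 16.

Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in
panel data. \emph{Econometrica} 84.

Tjur, T. (1991). Block designs and electrical networks. \emph{Ann. Statist.} 19.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

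Wang, T., Ma, Y. and Wei, Y. (2026). Joint estimation and grouping of quantile
association curves across multiple responses. arXiv:2611.02466.

Yu, L., Gu, J. and Volgushev, S. (2022). Spectral clustering with variance
information for group structure estimation in panel data. arXiv:2201.01793.

Zhang, X., Wang, D., Lian, H. and Li, G. (2021). Nonparametric quantile regression
for homogeneity pursuit in panel data models. arXiv:2105.01278.

Zhang, Y., Wang, H. J. and Zhu, Z. (2019). Quantile-regression-based clustering for
panel data. \emph{J. Econometrics} 213.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining
quantile information. \emph{Econometric Theory} 30.
\par}

\section{Technical proofs}\label{sec:proofs}

We write $a\lesssim b$ if $a\le A^Cb$ for all large $T$, with $C$ depending only on
$d$, and $a\asymp b$ if also $b\lesssim a$. This absorbs constants and logarithms,
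and $A^C=o(T^c)$ for every $c>0$. All bounds are uniform over $\mathcal P(A)$.
Primes on functions denote derivatives in $u$, $|\cdot|$ is the Euclidean norm, and
products of vectors are coordinatewise. From $d\ge2$ and $n\le T^{1/2}$,
\begin{equation}\label{eq:rates}
r_0\le T^{-2/5},\qquad r_0^{1/2}\le T^{-2\eta},\qquad
\max(r_0^{5/3},N^{-1/2},T^{-1})\le r_*\le T^{-4\eta}r .
\end{equation}
We use four elementary facts.

(F1) $R(x)\asymp1/n$. The upper bound follows from Theorem~\ref{thm:1} and
$|G|\ge n/A$. For the lower bound, take every $b_i$ equal to one fixed smooth bump
at $\tau$.

(F2) There is a function $\chi$ with values in $[0,1]$, equal to one at $\tau$ and
zero outside $[3\eps,1-3\eps]$, such that $\cE_x(\chi b)\le\{1+o(1)\}\cE_x(b)$ for
all $b$. Indeed, with $u_*=\min(u,1-u)$, truncate
$\log(u_*/3\eps)/\log(\tau_*/3\eps)$ to $[0,1]$. Then $|\chi'|\le o(1)/u_*$, and
Hardy's inequality $\int\phi^2/u_*^2\le4\int\phi'^2$ applies.

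(F3) If $b$ vanishes outside $[\eps,1-\eps]$ and $\cE_x(b)\le2$, then
$\|b'\|\lesssim1$, and so $|b(u)-b(v)|\lesssim|u-v|^{1/2}$.

(F4) For $z\in\mathbb R^n$ and $u\in[\eps,1-\eps]$, let $\bar z_i$ be the average
of $z$ over the type of $i$, with weights $g_j(u,x)^2$. By (A5) and the
Cauchy--Schwarz inequality, $\max_i|\bar z_i|\lesssim|z|/\sqrt n$.

\subsection{Proofs of Theorems \ref{thm:1} and \ref{thm:2} and auxiliary lemmas}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:1}}]
The claims on $R^{\rm w}\le R^{\rm o}$ are the Cauchy--Schwarz inequality and its
equality case. For $\phi\in H_0^1$ we have
$\int\phi'^2\ge\phi(\tau)^2/\{\tau(1-\tau)\}$, with equality only for multiples of
$\Lambda(u)=\min\{u/\tau,(1-u)/(1-\tau)\}$. If $b$ is admissible and $b_1(\tau)=1$,
then $b_i(\tau)=1$ on $G$. Hence $\cE_x(b)\ge1/R^{\rm w}(x)$, with equality exactly
when
\[
b_i(u)=I\{i\in G\}\,\Lambda(u)f_i(\tau,x)/f_i(u,x).
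\]
As the supremum defining $R$ is attained, $R=R^{\rm w}$ if and only if this $b$ is
admissible. That is equivalent to (i) and (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:2}}]
We work on the events of Lemmas~\ref{lem:pilot} and~\ref{lem:test} below, and take
expectations conditionally on $\cF$. Let $V_x$ be $\wh V$ with the true values
$p_i(x)$ and $f_i(u,x)$. Equivalently,
\[
V_x(w)=\sum_i\E\Big(\sum_uw_{iu}\xi^0_{iu}\Big)^2,\qquad
\xi^0_{iu}=\frac{u-I\{U_{it}\le u\}}{g_i(u,x)},\quad t\in\cT_3 .
\]

\noindent\textit{Step 1. The weights.}
By Lemma~\ref{lem:pilot} and Lipschitz continuity in $x$, the value
$\wh p_i(x_c)^{1/2}\wh f_i(u,x_c)$ is within $A^CT^{-2\eta}$ of $g_i(u,x)$
throughout the bin. Minkowski's inequality gives
\begin{equation}\label{eq:VV}
|\wh V(w)^{1/2}-V_x(w)^{1/2}|\lesssim T^{-2\eta}|w|_* .
\end{equation}
This is of smaller order than the penalty in \eqref{eq:prog}, so
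Lemma~\ref{lem:dual} yields (i). By (F1),
\begin{equation}\label{eq:wsize}
|\wh w(x)|_*\lesssim T^\eta/\sqrt n,\qquad
\sum_{i,u}|\wh w_{iu}(x)|\lesssim T^\eta .
\end{equation}

\noindent\textit{Step 2. The noise.}
Let $W=\sum_{i,u}\wh w_{iu}(Z^3_{iu}-\E Z^3_{iu})$. Given $x_{it}=x$, put
\[
\xi_{iu}=p_i(x)^{1/2}\,\frac{u-I\{y_{it}\le\wh Q_i(u,x)\}}{\wh p_i(x)\wh f_i(u,x)} .
\]
Independence over $i$ and $t$ gives
\[
\E\Big(\int v\,dW\Big)^2\le\frac1{T_3}\int v(x)^2
\sum_i\E\Big(\sum_u\wh w_{iu}(x)\xi_{iu}\Big)^2dx .
\]
By Lemma~\ref{lem:pilot}, $\E(\xi_{iu}-\xi_{iu}^0)^2\lesssim r_0$. With
\eqref{eq:rates} and \eqref{eq:VV}, the square root of the sum over $i$ is
therefore at most $\wh V(\wh w)^{1/2}+A^CT^{-2\eta}|\wh w|_*\le\wh R(x)^{1/2}$.

\medskip\noindent\textit{Step 3. The remainder.}
Identifying $\E Y^3_{iu}$ with its density, we have $\beta=\beta_1+\beta_2+\beta_3$,
where
\begin{gather*}
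\beta_1=\sum_{i,u}\wh w_{iu}(\E Y^3_{iu}-m_{i,u}),\qquad
\beta_2=\sum_{i,u}\wh w_{iu}m_{i,u}-m,\\
\beta_3=-\sum_{i,u}\wh w_{iu}\cdot(Z^3_{iu}-\E Z^3_{iu})[0,1].
\end{gather*}
Lemma~\ref{lem:pilot} and \eqref{eq:wsize} give $\|\beta_1\|\lesssim T^\eta r_*$.
By independence,
$\E\beta_3(x)^2\lesssim|\wh w(x)|_*^2/T\lesssim T^{2\eta}r_*^2$. For $\beta_2$,
choose one representative in each estimated group, taking individual~1 in its own
group. Let $\iota(i,u)$ be the representative of $i$ at level $u$. Feasibility gives
\[
\beta_2=\sum_{i,u}\wh w_{iu}\,(m_{i,u}-m_{\iota(i,u),u}).
\]
On each bin the weights are constant, so Lemma~\ref{lem:test}(ii) and
\eqref{eq:wsize} bound the $L^2$ norm there by $A^CT^{2\eta}r_*$. Summing squares
over the bins gives $\|\beta_2\|\lesssim T^{3\eta}r_*$. Thus
$\E\|\beta\|^2\lesssim T^{6\eta}r_*^2\le T^{-2\eta}r^2$, which proves (ii).
\end{proof}

The first lemma uses the standard argument for piecewise polynomial quantile
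regression (Chaudhuri, 1991).

\begin{lemma}\label{lem:pilot}
With probability $1-O(T^{-4})$, Step~1 returns the true types and, uniformly in
$i$, $u\in\cU$ and $x$,
\[
|\wh Q_i-Q_i|\lesssim r_0,\qquad|\wh f_i-f_i|+|\wh p_i-p_i|\lesssim r_0^{2/3}.
\]
On this event, the mean of $Y^k_{iu}$ given block $\cT_0$ has a density that is
uniformly within $A^Cr_*$ of $m_{i,u}$.
\end{lemma}

\begin{proof}
Fix $i$ and a bin. With probability $1-O(T^{-6})$ the bin contains
$\gtrsim r_0^{-2}$ observations, which are i.i.d.\ given their indices. Consider
the functions $v(x)(I\{y\le q(x)\}-u)$, where $v$ and $q$ are polynomials of degree
less than $d$, $\sup|v|=1$ on the bin, and $u\in(0,1)$. They are products of
members of two bounded VC-subgraph classes. Their uniform covering numbers are thus
polynomial, with constants depending only on $d$. For such a class the supremum of
the empirical process has a sub-Gaussian tail (van der Vaart and Wellner, 1996,
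Theorem~2.14.9). So all empirical means are within $A^Cr_0$ of their expectations,
with probability $1-O(T^{-6})$.

Let $u\in[3\eps/2,1-3\eps/2]$, and let $q_0$ be a Taylor polynomial of
$Q_i(u,\cdot)$ on the bin, so that $|q_0-Q_i|\lesssim r_0$. For $q=q_0+\lambda v$
with $0<\lambda\le T^{-1/3}$, the expectation above is at least
$A^{-C}\lambda-A^Cr_0$, by (A2), (A3) and equivalence of norms on polynomials.
Hence for some $\lambda\lesssim r_0$ the empirical mean is positive for every $v$.
That mean is a subgradient of the check loss along the ray $q_0+\lambda v$. By
convexity, every minimizer lies within $\lambda$ of $q_0$. A union bound over
individuals and bins proves the bound for $\wh Q_i$.

Since $|\partial_u^3Q_i|\lesssim1$, the central difference has error
$\lesssim r_0^{2/3}$. By Bernstein's inequality the histogram has error
$\lesssim T^{-1/3}\le r_0^{2/3}$. Unknown types are recovered because $m_{i,u}$ is
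$2A$-Lipschitz in $u$ and $A^Cr_0\ll T^{-3/8}\ll T^{-1/3}/A$. Finally, with $F_i$
the conditional distribution function, the mean density of $Z^k_{iu}$ is
\[
\wh Q_i+\frac{p_i\{u-F_i(\wh Q_i\mid x)\}}{\wh p_i\wh f_i}
=Q_i+(\wh Q_i-Q_i)\Big(1-\frac{p_if_i}{\wh p_i\wh f_i}\Big)+O(A^Cr_0^2).
\]
This is $Q_i+O(A^Cr_*)$ by \eqref{eq:rates}, and centering gives the last claim.
\end{proof}

\begin{lemma}\label{lem:test}
With probability $1-O(T^{-4})$, for every $u\in\cU$:
\begin{itemize}
\item[(i)] if $i\sim_vj$ for some $v$ with $|v-u|\le1/T$, then $i$ and $j$ are in
one estimated group at $u$;
\item[(ii)] if $i$ and $j$ are in one estimated group at $u$, then
$\|m_{i,u}-m_{j,u}\|\le T^\eta r_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on block $\cT_0$ and the event of Lemma~\ref{lem:pilot}. Fix $u$ and two
types whose curves at $u$ are at distance $\Delta$. Write the two factors in
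\eqref{eq:test} as $D+\zeta^1$ and $D+\zeta^2$, where $D$ is their common mean.
Then $|\,\|D\|-\Delta|\lesssim L^{-d}+r_*\lesssim r_*$.

A fixed $v$ in the range of $\Pi$ satisfies $\|v\|_\infty\lesssim\sqrt L\|v\|$, and
each type contributes $\asymp N$ observations to a block. As $L\le N$, Bernstein's
inequality gives $|\langle v,\zeta^k\rangle|\lesssim\|v\|/\sqrt N$ with probability
$1-O(T^{-8})$. Applied to an orthonormal basis, this gives
$\|\zeta^1\|\lesssim\sqrt{L/N}$. Apply it also to $v=D$ and, conditionally on block
$\cT_1$, to $v=\zeta^1$ with $k=2$. Since $\sqrt L/N\lesssim r_*^2$, a union bound
gives, for all levels and pairs of types,
\[
|\langle D+\zeta^1,D+\zeta^2\rangle-\Delta^2|\lesssim r_*(\Delta+r_*).
\]
In case (i) we have $\Delta\lesssim1/T\le r_*$, so the types are linked.
Conversely, linked types have $\Delta\le2T^{\eta/2}r_*$. There are at most $A$
types, which gives (ii).
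\end{proof}

The next lemma turns approximate ties into exact ties at almost no cost in energy.
It is used for both the upper and the lower bound. The construction applies a
weighted fusion penalty, of the kind studied by Chiquet et al.\ (2017), separately
at each level.

\begin{lemma}\label{lem:round}
Fix $x$ and $\lambda>0$. Suppose that $b$ vanishes outside $[3\eps,1-3\eps]$, that
$\cE_x(b)\le1$, and that $|b(u)-\bar b(u)|\le\lambda$ for all $u$. Then there is
$\wt b$, vanishing outside the same interval, such that
\begin{itemize}
\item[(i)] $\max_i|\wt b_i(u)-\bar b_i(u)|\lesssim\lambda/\sqrt n$;
\item[(ii)] $\wt b_i(u)=\wt b_j(u)$ whenever
$|\bar b_i(u)-\bar b_j(u)|\le\lambda/\sqrt n$;
\item[(iii)] $\cE_x(\wt b)^{1/2}\le1+A^C\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\in[\eps,1-\eps]$ and a type $s$, let
$\omega_s(u)=n^{-1}\sum_{i\in s}g_i(u,x)^2\asymp1$. Put
$\gamma=\lambda n^{-1/2}/\inf_{s,u}\omega_s(u)$, and let $y(u)$ be the unique
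minimizer of
\[
\frac12\sum_s\omega_s(y_s-\bar b_s)^2
+\gamma\sum_{s<s'}\omega_s\omega_{s'}|y_s-y_{s'}| .
\]
Set $\wt b_i=y_s$ for $i\in s$, and extend by zero. The optimality conditions give
$|y_s-\bar b_s|\le\gamma\sum_{s'}\omega_{s'}$, which is (i).

For (ii), replace $y_s$ and $y_{s'}$ by their $\omega$-weighted mean. By convexity,
the total penalty linking them to any third type does not increase. Their mutual
penalty falls by $\gamma\omega_s\omega_{s'}|y_s-y_{s'}|$. The quadratic term rises
by at most
\[
\frac{\omega_s\omega_{s'}}{\omega_s+\omega_{s'}}\,|y_s-y_{s'}|\,
|\bar b_s-\bar b_{s'}| .
\]
If $|\bar b_s-\bar b_{s'}|\le\lambda/\sqrt n$, the objective does not increase, and
uniqueness forces $y_s=y_{s'}$.

For (iii), let $B$ be a maximal set of types with a common value $y_B$. Let $B^-$
and $B^+$ be the types with smaller and larger values. Summing the optimality
conditions over $B$ gives
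\begin{equation}\label{eq:kkt}
\sum_{s\in B}\omega_s(\bar b_s-y_B)=\gamma\,\omega(B)\{\omega(B^-)-\omega(B^+)\},
\end{equation}
where $\omega(B)=\sum_{s\in B}\omega_s$. Each ordered partition of the types thus
determines a candidate for $y$ that has a square integrable derivative. The
function $y$ is continuous and always equals one of these finitely many candidates.
The image of an interval under $y_s$ is covered by its images under the candidates,
so the increments of $y_s$ are bounded by the sum of their variations. Hence $y$ is
absolutely continuous with $y'\in L^2$. Two absolutely continuous functions have
equal derivatives almost everywhere on the set where they agree. We may therefore
differentiate \eqref{eq:kkt} almost everywhere, holding the partition fixed.

Let $\zeta=g^2(b-\wt b)$. The sum of $\zeta_i$ over the individuals in $B$ is $n$
times \eqref{eq:kkt}, so its derivative is $\lesssim n\gamma\lesssim\lambda\sqrt n$
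in absolute value. All these individuals have $\wt b_i'=y_B'$, and there are at
least $n/A$ of them. Consequently
\begin{equation}\label{eq:mono}
|\langle\zeta',\wt b'\rangle|\lesssim\lambda\sqrt n\sum_B|y_B'|
\lesssim\lambda|\wt b'|\quad\text{almost everywhere.}
\end{equation}
Put $\phi=gb$, $\wt\phi=g\wt b$, $e=\phi-\wt\phi$ and $a=g'/g$. Then
$\zeta'=g(e'+ae)$ and $\wt b'=(\wt\phi'-a\wt\phi)/g$. Integration by parts gives
\[
\int\langle\zeta',\wt b'\rangle=\int\langle e',\wt\phi'\rangle
+\int\langle e,\,2a\wt\phi'+(a'-a^2)\wt\phi\rangle .
\]
Here $|e|\lesssim\lambda$, the coordinates of $a$ and $a'$ are $\lesssim1$ in
absolute value, and $\|\wt\phi\|+\|\wt b'\|\lesssim\|\wt\phi'\|$. With
\eqref{eq:mono}, this gives $|\int\langle e',\wt\phi'\rangle|\lesssim\lambda\|\wt\phi'\|$.
Therefore
\[
\|\wt\phi'\|^2=\int\langle\phi'-e',\wt\phi'\rangle\le(1+A^C\lambda)\|\wt\phi'\|,
\]
which is (iii).
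\end{proof}

\begin{lemma}\label{lem:dual}
On the events of Lemmas~\ref{lem:pilot} and~\ref{lem:test}, uniformly in $x$,
\[
\min_{w\text{ feasible}}\{V_x(w)^{1/2}+T^{-\eta}|w|_*\}\le\{1+o(1)\}R(x)^{1/2}.
\]
\end{lemma}

\begin{proof}
Since $u\wedge v-uv$ is the reproducing kernel of $H_0^1$,
\[
V_x(w)^{1/2}=\max\Big\{\sum_{i,u}w_{iu}b_i(u):\ \cE_x(b)\le1\Big\}.
\]
Let $\mathcal Z$ be the space of arrays $z$ that are constant on each estimated
group at each level. Feasibility means that $\langle w,z\rangle=z_{1\tau}$ for all
$z\in\mathcal Z$. The dual ball of a sum of two norms is the sum of their dual
balls. By the Hahn--Banach theorem, the minimum is therefore the largest
$z_{1\tau}$ over $z\in\mathcal Z$ of the form
\[
z_{iu}=b_i(u)+e_{iu},\qquad\cE_x(b)\le1,\qquad\sum_i\max_ue_{iu}^2\le T^{-2\eta}.
\]
Multiply $z$, $b$ and $e$ by $\chi$ from (F2). At the cost of a factor $1+o(1)$, we
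may then assume that $b$ vanishes outside $[3\eps,1-3\eps]$.

For $v$ in this interval, let $u$ be the nearest grid level and $z_u=(z_{iu})_i$.
By (F3), $|b(v)-z_u|\lesssim T^{-\eta}$. The vector $z_u$ is constant on types, so
(F4) gives
\[
\max_i|\bar b_i(v)-z_{iu}|\lesssim T^{-\eta}/\sqrt n,\qquad
|b(v)-\bar b(v)|\lesssim T^{-\eta}.
\]
If $i\sim_vj$, then $z_{iu}=z_{ju}$ by Lemma~\ref{lem:test}(i).
Lemma~\ref{lem:round} with $\lambda=A^CT^{-\eta}$ thus yields an admissible $\wt b$
with energy at most $1+o(1)$ and
$|\wt b_1(\tau)-z_{1\tau}|\lesssim T^{-\eta}/\sqrt n$. By (F1),
$z_{1\tau}\le\{1+o(1)\}R(x)^{1/2}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:3} and \ref{thm:4}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:3}}]
The final projection does not increase the loss. It limits the contribution of the
exceptional event in Theorem~\ref{thm:2} to $O(T^{-2})$, which is negligible since
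$\Psi(\bar R/T)\asymp r^2\ge T^{-3/2}$. On the good event, condition on $\cF$.
There $\wh\sigma^2\le\{1+o(1)\}\bar R/T$, so $H\to\infty$ uniformly.

Let $\Gamma$ be the projection onto the span of the $v_l$. The operator in
\eqref{eq:est} is $\cS_1=\cS+\Gamma(I-\cS)$, which has norm at most two on $L^2$.
Moreover $I-\cS_1=(I-\Gamma)(I-\cS)$ annihilates polynomials of degree at most $d$.
Let $c_k$ be the Fourier coefficients of $m^{(d)}$. Up to such a polynomial, $m$ is
the periodic function with coefficients $c_k/(2\pi\mathrm ik)^d$, $k\ne0$. Hence
\[
\|(I-\cS_1)m\|^2\le(2\pi H)^{-2d}\sum_{|k|>\sqrt H}|c_k|^2
\le(2\pi H)^{-2d}\{M+o(1)\}^2,
\]
because the Fourier tail of the fixed function $(m^0)^{(d)}$ tends to zero. By
Theorem~\ref{thm:2}(ii),
\[
\E\|\cS W\|^2\le\wh\sigma^2\sum_k\lambda_k^2
=\{1+o(1)\}\frac{4d^2H\wh\sigma^2}{(d+1)(2d+1)} .
\]
By \eqref{eq:H}, these two bounds sum to $\{1+o(1)\}\Psi(\wh\sigma^2)$, and the
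cross term has mean zero. The remaining terms $(\cS_1-\cS)W$ and $\cS_1\beta$ have
mean squared norms $\lesssim1/N$ and $\lesssim T^{-\eta}r^2$. Both are negligible,
and Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:4}}]
Under (b), the energies of $P$ and $P^0$ agree up to a factor $1+O(\eps)$. Under
(a), every $b$ admissible for $P$ is admissible for $P^0$. So
$\bar R\le\{1+o(1)\}\bar R^0$ on $\mathcal N(P^0)$, and Theorem~\ref{thm:3} gives
the upper bound.

For the lower bound we follow the van Trees approach to Pinsker's theorem (Belitser
and Levit, 1995). The prior is scaled by the local noise level, as in
heteroscedastic regression (Efromovich and Pinsker, 1996). From now on $Q_i$,
$f_i$, $\cE_x$ and $R$ refer to $P^0$.

\medskip\noindent\textit{Step 1. The least favorable family.}
Take $b(u,x)$ from Lemma~\ref{lem:smooth} below and put $q(x)=b_1(\tau,x)$, so that
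$\int q^2=\{1+o(1)\}\bar R$. Let $J=2H(\bar R/T)\asymp N^{1/(2d+1)}$, and fix
$\kappa\in(0,1/2)$. For integers $\kappa J\le k\le(1-\kappa)J$, let
\[
\varphi_k(x)=\sqrt2\cos\pi kx,\qquad\theta_k=s_k\xi_k,\qquad
s_k^2=(1-\kappa)T^{-1}\{(J/k)^d-1\}.
\]
The $\xi_k$ are i.i.d.\ with a smooth, symmetric, compactly supported density,
variance one and Fisher information at most $1+\kappa$. With
$\theta(x)=\sum_k\theta_k\varphi_k(x)$, define
\[
Q_i^\theta(u,x)=Q_i(u,x)+\theta(x)b_i(u,x).
\]
On the support of the prior, $\|\theta\|_\infty/\sqrt n\lesssim J/\sqrt N\lesssim N^{-3/10}$.
Thus $Q_i^\theta$ increases in $u$, and
$f_i^\theta/f_i=(1+\theta f_ib_i')^{-1}$ satisfies (b). Admissibility of $b$ gives
(a). The target curve is
\[
m^\theta=m^0+\sum_k\theta_k\psi_k,\qquad\psi_k=q\varphi_k-\int q\varphi_k .
\]
Integration by parts shows that $\|\psi_k\|^2$ and
$(\pi k)^{-2d}\|q\varphi_k^{(d)}\|^2$ both equal $\{1+o(1)\}\bar R$, uniformly in
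$k$.

\medskip\noindent\textit{Step 2. The prior concentrates on $\mathcal N(P^0)$.}
By a Riemann sum and \eqref{eq:H},
\[
\E\|q\theta^{(d)}\|^2\le\{1-\kappa+o(1)\}\frac{\bar R}T(\pi J)^{2d}J
\int_0^1t^d(1-t^d)\,dt=\{1-\kappa+o(1)\}M^2 .
\]
The variable $\|q\theta^{(d)}\|^2$ is a quadratic form in at most $J$ of the
$\xi_k$, with operator norm $\lesssim J^{2d}/N\lesssim1/J$. Its variance is
therefore $\lesssim1/J$. The other terms in the Leibniz expansion of
$(q\theta)^{(d)}$ have norm $\lesssim J^{d-1}\sqrt{J/N}\lesssim1/J$. By Chebyshev's
inequality, (c) fails with probability $\lesssim1/J$.

Bernstein's inequality for trigonometric polynomials gives
$\|\theta^{(l)}\|_\infty\le(\pi J)^l\|\theta\|_\infty$. In particular,
$\|\theta\|_\infty$ is at most twice the maximum of $|\theta|$ on a grid of $O(J)$
points. By Hoeffding's inequality, $\|\theta\|_\infty\lesssim\sqrt{J/T}$ with
probability at least $1-1/J$. In that case
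$\|\theta^{(l)}\|_\infty/\sqrt n\lesssim J^{l-d}$ for $l\le d$. So (A3) and (A4)
hold with $A^{C_0}$ in place of $A$. Every curve moves by
$\lesssim J^{-d}\lesssim T^{-2/5}$, so (A5) holds as well. The prior probability of
leaving $\mathcal N(P^0)$ is thus $\lesssim1/J$.

\medskip\noindent\textit{Step 3. The information bound.}
Differentiate the identity $F_i^\theta\{Q_i^\theta(u,x)\mid x\}=u$. At fixed $y$,
it gives $\partial_{\theta_k}F_i^\theta(y\mid x)=-\varphi_k(x)(f_i^\theta b_i)(u,x)$
with $u=F_i^\theta(y\mid x)$. Differentiating in $y$, the score of observation
$(i,t)$ for $\theta_k$ is
\[
-\varphi_k(x_{it})\,(f_i^\theta b_i)'(U_{it},x_{it}).
\]
Let $\cE_x^\theta$ be the energy of the perturbed panel. By (b), the information
matrix satisfies
\[
c^\top\mathcal I(\theta)c=T\int\Big(\sum_kc_k\varphi_k(x)\Big)^2
\cE_x^\theta\{b(\cdot,x)\}\,dx\le\{1+o(1)\}T|c|^2 .
\]
The prior information matrix $\mathcal I_0$ is at most
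$\mathrm{diag}\{(1+\kappa)/s_k^2\}$. The densities have a fixed support and are
continuously differentiable in the $\theta_k$. The van Trees inequality (Gill and
Levit, 1995) states that any estimator of $\sum_kc_k\theta_k$ has Bayes risk at
least $c^\top\{\E\mathcal I(\theta)+\mathcal I_0\}^{-1}c$. Apply it with
$c_k=\psi_k(x)$ and integrate over $x$:
\begin{align*}
\E\|\wt m-m^\theta\|^2
&\ge\sum_k\frac{\|\psi_k\|^2}{\{1+o(1)\}T+(1+\kappa)/s_k^2}\\
&\ge\{1-o(1)\}\frac{1-\kappa}{1+\kappa}\,\frac{\bar RJ}T
\int_\kappa^{1-\kappa}(1-t^d)\,dt .
\end{align*}
We may first project $\wt m$ onto the convex hull of the curves $m^\theta$ in the
support of the prior. That set has squared diameter $\lesssim J/N\asymp r^2$. By
Step~2, panels outside $\mathcal N(P^0)$ then contribute $\lesssim r^2/J$ to the
Bayes risk, which is negligible. Let $T\to\infty$ and then $\kappa\to0$. Since
$(\bar RJ/T)\,d/(d+1)=\Psi(\bar R/T)$, the lower bound follows.
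\end{proof}

It remains to construct the smooth direction used above.

\begin{lemma}\label{lem:smooth}
There is a smooth function $b(u,x)$, vanishing for $u\notin[2\eps,1-2\eps]$, such
that, uniformly in $x$, the function $b(\cdot,x)$ is admissible,
$\cE_x\{b(\cdot,x)\}\le1$ and $b_1(\tau,x)=\{1-o(1)\}R(x)^{1/2}$. The functions
$\sqrt n\,b_i$ and their partial derivatives up to order $d+1$ are $\lesssim1$ in
absolute value.
\end{lemma}

\begin{proof}
Fix $x_0$. By (F2) there is an admissible $b$, vanishing outside
$[3\eps,1-3\eps]$, with $\cE_{x_0}(b)\le1$ and
$b_1(\tau)\ge\{1-o(1)\}R(x_0)^{1/2}$. It is constant on types, so $b=\bar b$. Apply
Lemma~\ref{lem:round} with $\lambda=A^{-C_1}$. For large $C_1$, the result $\wt b$
has energy at most $1+o(1)$ and, by (F1), $\wt b_1(\tau)=\{1+o(1)\}b_1(\tau)$.

By (F3) and (F4), the coordinates of $b$ and $\wt b$ change by
$\lesssim\sqrt{h/n}$ over an interval of length $h$. Take $h=A^{-C_2}$ with $C_2$
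large relative to $C_1$. Lemma~\ref{lem:round}(ii) then gives
$\wt b_i(u)=\wt b_j(u)$ whenever $i\sim_vj$ for some $v$ with $|v-u|\le h$. Let
$K_h$ be a fixed smooth probability density rescaled to $[-h,h]$. It follows that
$b^{x_0}=K_h*\wt b$ is admissible, and that
$b_1^{x_0}(\tau)\ge\{1-o(1)\}R(x_0)^{1/2}$. Its coordinates and their derivatives
up to order $d+1$ are $\lesssim n^{-1/2}$ in absolute value.

The functions $g_i$ and $g_i'$ have Lipschitz constants $\lesssim1$ in $(u,x)$.
Hence, for $|x-x_0|\le h$,
\[
\big\|\{g(\cdot,x)b^{x_0}\}'-K_h*\{g(\cdot,x_0)\wt b\}'\big\|\lesssim h .
\]
Convolution does not increase the $L^2$ norm, so $\cE_x(b^{x_0})\le1+o(1)$. This
gives $R(x)\ge\{1-o(1)\}R(x_0)$, and by symmetry $R(x)/R(x_0)\to1$ uniformly for
$|x-x_0|\le h$.

Finally, combine the $b^{x_0}$ for $x_0$ on a grid of mesh $h/2$, using a smooth
partition of unity in $x$ at scale $h$. Admissibility is preserved. The energy
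stays below $1+o(1)$ by convexity, and derivatives in $x$ cost only powers of
$1/h$. Dividing by a constant $1+o(1)$ completes the proof.
\end{proof}

\end{document}
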